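# Learning Bounded Treewidth Bayesian Networks in Polylogarithmic Time per Move

Claude

*Autonomous unpublished manuscript*

## Abstract

A search for a Bayesian network with tractable inference must decide, move after move, whether the treewidth of the model is still acceptable. Elidan and Gould (2008) do so with a dynamic triangulation, in time polynomial in the number of variables $n$ and the treewidth bound $K$. Their triangulation, however, can be arbitrarily wider than the model requires. We give a randomized method that processes the addition, deletion or reversal of an arc in worst-case time polynomial in $K$ and $\log n$. It always holds a triangulation of width at most $K$, and it refuses an acyclic model only if the true treewidth of that model is $\Omega(K/\sqrt{\log K})$. This matches the best ratio known for approximating the treewidth of a static graph in polynomial time. Earlier dynamic methods with sublinear update time are either exponential in the treewidth or lose a factor in the width that grows with $n$. As a consequence, we obtain a learning algorithm with global moves whose running time is polynomial in $K$ and nearly linear in the number of candidate arcs.

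**Keywords:** Bayesian networks, structure learning, bounded treewidth, dynamic triangulation

## 1. Introduction

The cost of exact inference in a Bayesian network is governed by its treewidth, so it is natural to bound the treewidth while the structure is being learned. For treewidth one, the method of Chow and Liu (1968) finds an optimal model. For larger bounds the problem is NP-hard, and the approximation algorithm of Karger and Srebro (2001) is exponential in the bound. Large models are therefore usually learned by search, with a triangulation of the current model serving as evidence that its treewidth is small (Bach and Jordan, 2002).

Elidan and Gould (2008) proposed to update this triangulation as the search proceeds. Their update raises the width by at most one, even when a suitable chain of arcs is added at once. Their main theorem states that the resulting learner is polynomial in both the number of variables $n$ and the treewidth bound $K$. Two difficulties remain. First, a single update can touch the whole graph. Second, fill edges are never withdrawn, so that the width can drift away from the true treewidth: Example 3.2 gives a network of treewidth three whose triangulation ends with width above $n/2$.

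Later work on dynamic graph algorithms removes both difficulties when $K$ is a constant (Korhonen et al., 2023; Korhonen, 2025). It does so at a cost exponential in $K$, which is the cost that Elidan and Gould set out to avoid.

In this paper we remove both difficulties and keep the dependence on $K$ polynomial. The table compares methods for triangulating a changing graph whose treewidth is at most $k$.

| Method | Width | Time per change |
|---|---|---|
| Elidan and Gould (2008), additions only | not bounded in terms of $k$ | $n^{O(1)}$ |
| Recomputation by Feige et al. (2008) | $O(k\sqrt{\log k})$ | $n^{O(1)}$ |
| Goranci et al. (2021), degree $n^{o(1)}$ only | $k\,n^{o(1)}$ | $n^{o(1)}$ |
| Korhonen et al. (2023) | $6k+5$ | $2^{k^{O(1)}}n^{o(1)}$, amortized |
| Korhonen (2025) | $9k+8$ | $2^{O(k)}\log n$, amortized |
| **This paper** (randomized) | $O(k\sqrt{\log k})$ | $(k\log n)^{O(1)}$, worst case |

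To our knowledge, no earlier method achieves width $k^{O(1)}$ in time $(k\log n)^{O(1)}$ per change, even with amortization. Our method also needs no promise about the treewidth. This matters in learning, where the search keeps proposing moves that have to be refused.

Section 2 collects the background and Section 3 states the main result. Section 4 shows how to modify an elimination ordering without widening it, and Section 5 how to find separators while reading little of the graph. Section 6 combines the two to handle a batch of changes. Section 7 completes the proof, and Section 8 discusses related work and limitations.

## 2. Background

We begin by fixing notation and stating the three algorithmic results on which we build.

### 2.1 Bayesian Networks

A network structure $\mathcal G$ is a directed acyclic graph on a set $V$ of $n$ variables. We call its directed edges *arcs*. The *family* of a node consists of the node and its parents. The *moralized graph* joins two nodes whenever they belong to a common family. A score is *decomposable* if it is a sum of one term for each family. The *gain* of an arc is the change in score caused by adding it.

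A *move* deletes one set of arcs and adds another. Its *size* is the total number of arcs involved. Single additions, deletions and reversals are moves, as are the chain operators of Elidan and Gould (2008).

### 2.2 Treewidth and Separations

A *triangulation* of an undirected graph $M$ is a chordal supergraph of $M$ on the same vertices. Its *width* is one less than the size of its largest clique. The *treewidth* $\mathrm{tw}(M)$ is the least width of a triangulation, and the treewidth of a network is that of its moralized graph. We use freely the equivalent definition by tree-decompositions, and the fact that deleting or contracting edges does not increase treewidth.

**Definition 2.1:** A *separation* of a graph is a partition $(L,X,R)$ of its vertices, with empty parts allowed, such that no edge joins $L$ to $R$. Its *separator* is $X$ and its *order* is $|X|$. It is *$\alpha$-balanced* for a set $S$ if $L$ and $R$ each contain at most $\alpha|S|$ vertices of $S$. Two separations *agree on* $S$ if they put each vertex of $S$ in the same part. ∎

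In a graph of treewidth at most $k$, every set has a $2/3$-balanced separation of order at most $k+1$ (Robertson and Seymour, 1986).

**Fact 2.2:** (Feige et al., 2008). There are an integer function $\sigma(k)=O(k\sqrt{\log(k+1)})$, with $\sigma(k)\ge k+1$, and a randomized polynomial-time algorithm with the following behavior. Given a graph, a set $S$ and $k$, it either returns a $3/4$-balanced separation for $S$ of order at most $\sigma(k)$, or fails. If $S$ has a $2/3$-balanced separation of order at most $k+1$, then with high probability it does not fail.

An *$(A,B)$-cut* is a vertex set that meets every path from $A$ to $B$. It may intersect $A$ and $B$.

**Fact 2.3:** (Kratsch and Wahlström, 2020; Theorem 3 of the arXiv version). Let $I,O$ be vertex sets in a directed graph on $\nu$ vertices, and let $\rho$ be the size of a minimum $(I,O)$-cut. In randomized polynomial time, with failure probability $O(2^{-\nu})$, one can find a set of $O(|I||O|\rho)$ vertices that contains a minimum $(A,B)$-cut for every $A\subseteq I$ and $B\subseteq O$.

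**Fact 2.4:** (Fomin et al., 2018, Theorem 1.1). Given $\tau$ and a graph on $\nu$ vertices of treewidth less than $\tau$, one can find a tree-decomposition of width $O(\tau^2)$ in time $O(\tau^7\nu\log\nu)$.

Facts 2.2 and 2.3 are our only sources of randomness. Repeating the first $O(\log n)$ times, and padding the input of the second with $O(\log n)$ isolated vertices, makes the error of a call smaller than any prescribed inverse polynomial in $n$. We make polynomially many calls, each with fresh random bits. A union bound therefore applies even if the inputs depend on earlier outputs, and from now on we assume that no call errs.

## 3. Learning with a Self-Repairing Triangulation: Overview

Our method acts as a filter between a search procedure and the model. The search *proposes* a move, and the filter either carries it out or refuses it. Any search can be used. Algorithm (1) is one example, modeled on the three stages of the learner of Elidan and Gould (2008): a tree, global moves, and greedy additions. Its global move gains at least as much as any chain of candidate arcs consistent with the same ordering, because a chain gives each node at most one new parent.

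**Algorithm 1: Learning a network of treewidth at most $K$**

```
Input: a decomposable score, m candidate arcs, the bound K
1  propose a best-scoring network with at most one parent per node
2  repeat at most K times, stopping at the first refusal:
3      compute a topological ordering of the current network
4      for each node, select its best unused incoming candidate that
           respects the ordering, provided its gain is positive
5      propose all selected arcs as one move
6  while some unused, undiscarded candidate has positive gain:
7      propose one of largest gain; discard it if it is refused
```

**Theorem 3.1:** There is an absolute constant $K_0$ such that, for $K_0\le K\le n$, the following hold with a threshold $k=\Omega(K/\sqrt{\log K})$.

**(a)** After $O(n\log n)$ initialization time, moves can be processed online, starting from the empty network. A move of size $r$ takes worst-case time $r\,(K\log n)^{O(1)}$. After every move the network is acyclic, and a triangulation of its moralized graph of width at most $K$ is available. A move is refused only if its result would have a directed cycle or treewidth greater than $k$.

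**(b)** Algorithm (1) runs in time $(n+m)(K\log n)^{O(1)}$, apart from $O(n+Km)$ evaluations of family scores. Its output has treewidth at most $K$. Adding to the output any candidate arc of positive gain gives a directed cycle or a network of treewidth greater than $k$.

For every fixed $c$, these guarantees hold with probability at least $1-n^{-c}$, in (a) over any $n^c$ adaptively chosen moves.

The proof occupies Sections 4 to 7. The next example shows that the guarantee on refusals does not follow from an update that raises the width by at most one.

**Example 3.2:** Take a path $v_1\to\dots\to v_{2\ell}$ and a node $z$ that is a parent of every $v_i$. The moralized graph is chordal and biconnected, and we use it as the initial triangulation. Add the arcs $v_j\to v_{2\ell+1-j}$ for $j=1,\dots,\ell-1$, in this order. The new moral edges $v_jv_{2\ell+1-j}$ and $v_jv_{2\ell-j}$ are nested chords of the path. Without $z$ the moralized graph is thus outerplanar, so the treewidth never exceeds three.

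Within a biconnected component, the update of Elidan and Gould adds edges only at the tail of the new arc, and joins the tail to every vertex of every induced path to the head. The path $v_j,\dots,v_{2\ell+1-j}$ is still induced before step $j$, so $v_j$ is joined to all of it. At the end $\{z,v_1,\dots,v_{\ell+1}\}$ is a clique, and the width exceeds $n/2$. ∎

To avoid this drift we represent the triangulation by a shallow elimination ordering, and rebuild the part of it that a change affects. Rebuilding uses small separators of the actual graph. These may pass through the part that we wish to keep, but a suitable choice ensures that they do not widen it. A batch of changes then leaves the width bound intact and increases the depth only additively. Finally, we schedule the batches so that the current ordering is always the result of $O(\log n)$ of them.

Throughout, we fix $k\ge1$ and put
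$$\sigma=\sigma(k),\qquad q=8\sigma,\qquad s=2q+2,\qquad w=4s+3 .$$
We will maintain width at most $w=O(k\sqrt{\log(k+1)})$.

## 4. Width-Preserving Vertex Updates

Our basic step removes a vertex from an elimination ordering so that it can be eliminated later. We first show that this is cheap, and then give a condition under which it does not increase the width.

### 4.1 Partial Elimination Orderings

**Definition 4.1:** A *state* consists of an undirected graph $M$ on $V$, a set $T$ of *held* vertices, and a linear order on the remaining, *eliminated*, vertices. Held vertices count as later than all eliminated ones. For an eliminated vertex $v$:

- $C(v)$ is the component containing $v$ in the subgraph induced by $v$ and the earlier vertices.
- $N(v)$ is the set of vertices outside $C(v)$ that have a neighbor in $C(v)$. All of them are later than $v$.
- $M_v$ is the graph on $C(v)\cup N(v)$ formed by the edges with at least one end in $C(v)$.

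We call $v$ an *ancestor* of each vertex in $C(v)$, including itself. The *successor* of $v$ is the earliest eliminated vertex of $N(v)$, if there is one. The *width* of the state is $\max_v|N(v)|$, and its *depth* is the largest number of ancestors of a vertex. The state is *complete* if $T=\emptyset$. ∎

The word ancestor always refers to a state, and never to the Bayesian network.

**Observation 4.2:**

1. A connected set of eliminated vertices with last vertex $u$ lies in $C(u)$. In particular, every component of $M-T$ has the form $C(u)$, and if $v\in N(u)$ is eliminated then $C(u)\subsetneq C(v)$.
2. The ancestors of an eliminated vertex are obtained from it by repeatedly taking successors. Their sets $C(\cdot)$ are nested.
3. Let $A\subseteq C(v)$ contain $v$ and all ancestors, up to $v$, of its own members. Every component of $M[C(v)\setminus A]$ is a set $C(u)$, where the successor $p$ of $u$ lies in $A$ and $N(u)\subseteq\{p\}\cup N(p)$.
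4. A vertex $b$ later than $v$ lies in $N(v)$ if and only if $vb$ is an edge or $\{v,b\}\subseteq N(u)$ for some $u$.

**Proof:** Item 1 follows from the definition.

For item 2, let $u<v$ be ancestors of the same vertex. Item 1 applied to $C(u)\cup C(v)$ gives $C(u)\subsetneq C(v)$. Since $C(v)$ is connected, it meets $N(u)$, so $u$ has a successor that is no later than $v$. By item 1 this successor is itself an ancestor.

For item 3, let $u$ be the last vertex of a component $C'$. Then $C'\subseteq C(u)\subseteq C(v)$. If $C(u)$ met $A$, then $u$ would belong to $A$, so $C(u)=C'$. By item 2 the successor $p$ lies in $C(v)$. It is adjacent to $C'$ and hence lies in $A$. The other vertices of $N(u)$ are later than $p$ and adjacent to $C(u)\subseteq C(p)$.

In item 4, sufficiency follows from item 1, and necessity from item 3 with $A=\{v\}$. ∎

In a complete state, join each $v$ to $N(v)$. If $a<b$ lie in $N(v)$, then $b\in N(a)$ by item 4. The order is therefore a perfect elimination ordering of the resulting graph, which is a triangulation of $M$ with the width of the state (compare Rose et al., 1976). This is the form in which we supply triangulations.

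We store the edges, the set $T$, the order as integer stamps, and the sets $N(v)$. For sets $Q$ of two or three vertices we also store the nonempty lists
$$U(Q)=\{u: Q\subseteq N(u)\},$$
together with their lengths. We do not store successor pointers, because removing one vertex from the order can change very many of them. All data are kept in persistent balanced search trees (Driscoll et al., 1989). An access or modification costs $O(\log n)$ time, and a state can be copied in constant time.

There are three operations on states. An *edit* changes an edge between two held vertices. To *eliminate* a held vertex $v$ is to append it to the order; the caller supplies a superset $B$ of the resulting $N(v)$. To *lift* an eliminated vertex is to remove it from the order and hold it.

**Lemma 4.3:** *Each operation takes time polynomial in the width, the depth, $|B|$ and $\log n$. Edits and eliminations change no existing $C(v)$ or $M_v$. Lifting $x$ changes them only for ancestors $v$ of $x$. It gives no vertex a new ancestor, and it raises the width by at most one.*

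**Proof:** The claim about edits and eliminations follows from the definitions, and a new set $N(v)$ is found by applying Observation 4.2(4) to the held members of $B$.

Lifting $x$ replaces $C(v)$, for $v\ne x$, by the component of $M[C(v)\setminus\{x\}]$ that contains $v$. The new $N(v)$ is therefore contained in the old $N(v)\cup\{x\}$. To compute it, find the ancestors of $x$ by following successors and withdraw them from the lists. Then process those other than $x$ from earliest to latest. For each such $v$, test the candidates by Observation 4.2(4) and enter $v$ in its new lists. The test is correct because every $u$ with $v\in N(u)$ is earlier than $v$, and so is already up to date. ∎

### 4.2 Lifting a Tight Separator

Repeated lifts could cause the kind of drift seen in Example 3.2. We prevent it by lifting minimum cuts. The exchange argument below is that of Bellenbaum and Diestel (2002), used algorithmically by Korhonen (2021) and Korhonen et al. (2023). We restate it for elimination orderings.

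**Definition 4.4:** A separation $(L,X,R)$ of $M_p$ is *tight* if there is no separation $(L',X',R')$ of $M_p$ of smaller order with $L'\cap N(p)\subseteq L$ and $R'\cap N(p)\subseteq R$. ∎

**Lemma 4.5:** *Let $C(p)$ be a component of $M-T$, and let $(L,X,R)$ be a tight separation of $M_p$. After all of $X\cap C(p)$ has been lifted, no vertex $v$ that remains eliminated has a larger $|N(v)|$ than before.*

**Proof:** Only vertices of $C(p)$ are affected. Let $v\in C(p)\setminus X$, say $v\in L$, and write $C,N$ for its sets before the lifts. All edges at $C$ belong to $M_p$. Move $C$ into the left side and $N\cap R$ into the separator. The result
$$\bigl(L\cup C,\ \ (X\setminus C)\cup(N\cap R),\ \ R\setminus(C\cup N)\bigr)$$
is a separation of $M_p$. Since $C$ is disjoint from $N(p)$, neither side has gained a vertex of $N(p)$. Tightness gives $|X\cap C|\le|N\cap R|$.

After the lifts, $C(v)$ is a connected subset of $C\setminus X$ containing $v$, and so it lies in $L$. Its outside neighbors lie in $(X\cap C)\cup(N\setminus R)$, which has at most $|N|$ elements. ∎

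## 5. Finding Separators

To use Lemma 4.5 we must find separators in $M_p$, which may be most of the graph. We do so by attaching small *records* to each eliminated vertex $v$. Whether a record is valid depends only on $v$, $C(v)$ and $M_v$, and a record is computed from those of earlier vertices. By Lemma 4.3 it suffices to compute the records of a newly eliminated vertex and, after a lift, those of the affected ancestors from earliest to latest. We do this after the sets $N(\cdot)$ and the lists have been updated. A *scratch copy* of a state is one in which records are not maintained.

In this section $d$ is a given upper bound on both the width and the depth of the state. We call a computation *local* if its time is polynomial in $d$, $s$, $\log n$ and the size of any vertex set given as input.

### 5.1 Covers and Sketches

**Definition 5.1:** A *cover* of $v$ is a set $Z(v)\subseteq C(v)$ with the following property. For every separation $(L,X,R)$ of $M_v$ with $|X\cap C(v)|\le s$, there is a separation $(L',X',R')$ of $M_v$ that agrees with it on $N(v)$, has no larger order, and satisfies $X'\cap C(v)\subseteq Z(v)$. ∎

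The first record of $v$ is a cover of size $O(s^3d^3)$. We cannot build it from the covers of all components of $M[C(v)\setminus\{v\}]$, since their number is not bounded in terms of $d$. The next lemma shows that only the covers found on short lists are needed.

**Lemma 5.2:** (Sketch). *Suppose that covers of size $O(s^3d^3)$ are stored for the vertices of $C(v)\setminus\{v\}$, and let $S\subseteq V(M_v)$. A local computation yields a set $Y\subseteq C(v)$ and a graph $J$ on $Y\cup N(v)\supseteq S$ such that:*

*(a) every separation of $J$ extends to a separation of $M_v$ with the same separator;*

*(b) for every separation $(L,X,R)$ of $M_v$ with $|X\cap C(v)|\le s$, some separation of $J$ of no larger order agrees with it on $S\cup N(v)$.*

**Proof:** Let $A$ consist of $v$ and all ancestors, up to $v$, of the vertices of $S\setminus N(v)$. Consider the lists $U(\{p,a,b\})$, where $p\in A$ and $a,b$ are distinct members of $\{p\}\cup N(p)$. Each member $u$ of such a list has $C(u)\subsetneq C(p)\subseteq C(v)$. Call a list *short* if it has at most $sd$ members. Let $Y$ be the union of $A$ and the covers of all members of short lists. This set is found locally.

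Join two vertices of $Y\cup N(v)$ in $J$ if $M_v$ has a path between them whose interior, possibly empty, lies in $C(v)\setminus Y$.

To compute $J$, lift all eliminated vertices of $Y\cup N(v)$ in a scratch copy. This is local, because each lift raises the width by at most one. Each component of $M[C(v)\setminus Y]$ is now a set $C(u)$ of the copy. It has a neighbor in $Y$, since the original $C(v)$ is connected and $v\in Y$. Conversely, a set $C(u)$ of the copy with a neighbor in $Y$ lies in the original $C(v)\setminus Y$. Hence $ab$ is an edge of $J$ exactly when it is an edge of $M_v$ or, in the copy, $U(\{y,a,b\})\neq\emptyset$ for some $y\in Y$.

For (a), the neighborhood of each component of $M[C(v)\setminus Y]$ is a clique of $J$. It therefore misses one side of the separation, and we put the component on the other side.

For (b), we modify the separation inside each component $C(u)$ of $M[C(v)\setminus A]$. Let $p\in A$ be the successor of $u$, as in Observation 4.2(3). There are two cases.

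- **$N(u)$ misses $L$ or misses $R$.** Put all of $C(u)$ on the side opposite to one that is missed.
- **$N(u)$ contains some $a\in L$ and some $b\in R$.** Then $u\in U(\{p,a,b\})$. For every $u'$ on this list, $C(u')$ is a connected subset of $C(v)$ adjacent to both $a$ and $b$, and so it meets $X$. Thus every member of the list is an ancestor of one of the at most $s$ vertices of $X\cap C(v)$. The list is therefore short, and $Z(u)\subseteq Y$. Apply the cover property to the restriction of the separation to $M_u$.

These changes take place in pairwise nonadjacent sets, leave $A\cup N(v)\supseteq S$ untouched, and do not increase the order. The final separator lies in $V(J)$. No edge of $J$ joins the two sides, since it would come from a path between them that avoids the separator. Restricting to $V(J)$ proves (b). ∎

**Lemma 5.3:** *Under the hypothesis of Lemma 5.2, a cover of $v$ of size $O(s^3d^3)$ can be computed locally.*

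**Proof:** Take the sketch $J$ for $S=\emptyset$. Form a directed graph from $J[Y]$ by orienting each edge both ways. For each $a\in N(v)$, add $s+1$ source copies with arcs to the $J$-neighbors of $a$ in $Y$, and $s+1$ sink copies with arcs from those neighbors. Apply Fact 2.3 to the sources and the sinks, and let $Z(v)$ be the part of the output that lies in $Y$. Its size is $O(s^3|N(v)|^3)$, whatever the size of $J$.

Consider a separation as in Definition 5.1. By Lemma 5.2(b) we may replace it by a separation $(L,X,R)$ of $J$ with $|X\cap Y|\le s$. The set $X\cap Y$ cuts the source copies of $L\cap N(v)$ from the sink copies of $R\cap N(v)$. The output of Fact 2.3 therefore contains such a cut $X^*$ with $|X^*|\le|X\cap Y|\le s$.

Every vertex of $N(v)$ has a source copy and a sink copy outside $X^*$. Hence no component of $J[Y\setminus X^*]$ is adjacent to both $L\cap N(v)$ and $R\cap N(v)$. Keep the parts of the vertices of $N(v)$ and put $X^*\cap Y$ in the separator. Put each component on the left if it is adjacent to $L\cap N(v)$, and on the right otherwise. This is a separation of $J$, and its extension by Lemma 5.2(a) is as required. ∎

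### 5.2 Certificates

Sketches allow us to run Fact 2.2 locally. That algorithm may fail once the treewidth exceeds $k$, and we cannot tell exactly when this happens. A graph that we have accepted might therefore defeat it later. Our second record is evidence that *every* vertex set has a small balanced separator, in a form from which the separator can be recovered.

**Definition 5.4:** A *certificate* for $v$ is a finite rooted binary tree whose nodes are subsets of $V(M_v)$. The root is $N(v)$, and each leaf has at most $q$ elements. Each inner node $S$ stores the separator $X$ of a separation $(L,X,R)$ of $M_v$ of order at most $\sigma$, and its children are $(S\cap L)\cup X$ and $(S\cap R)\cup X$. ∎

**Lemma 5.5:** *Under the hypothesis of Lemma 5.2, a local computation either finds a certificate for $v$ or establishes that $\mathrm{tw}(M_v)>k$.*

**Proof:** Begin with $N(v)$. At a node $S$ with $|S|>q$, compute the sketch for $S$, run Fact 2.2 on it, and form the two children. Lemma 5.2(a) shows that this gives a valid inner node. Each child has at most $\frac34|S|+\sigma\le\frac78|S|$ elements, so the tree has height $O(\log d)$ and $d^{O(1)}$ nodes.

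If $\mathrm{tw}(M_v)\le k$, then $S$ has a $2/3$-balanced separation in $M_v$ of order at most $k+1\le s$. By Lemma 5.2(b) it has one in the sketch, so no call fails. ∎

We store the outcome at $v$ and keep a count of the vertices without a certificate. A complete state is *certified* if this count is zero. Since each $M_v$ is a subgraph of $M$, **a complete state that is not certified has $\mathrm{tw}(M)>k$.** By Lemmas 5.3 and 5.5, the three operations on states remain local when records are maintained.

The next proof follows the heavy component, in the manner of the havens of Seymour and Thomas (1993).

**Theorem 5.6:** Given a certified state and any $S\subseteq V$, a local computation finds the sets $S\cap L$ and $S\cap R$ of a separation $(L,X,R)$ of $M$ that is $2/3$-balanced for $S$ and has order at most $2q+1$.

**Proof:** Say that a set $W$ *halves* $S$ if no component of $M-W$ contains more than $|S|/2$ vertices of $S$. Otherwise let $\beta(W)$ be the unique component that does, and let $\mathrm{last}(W)$ be its last vertex. We can lift $W$ in a scratch copy and follow successors from each vertex of $S\setminus W$. This locally yields the partition of $S\setminus W$ by components, and $\mathrm{last}(W)$ when it is defined.

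It suffices to find a halving set of size at most $2q+1$. Given one, move components to the left in decreasing order of their share of $S$, until the left holds at least $|S|/3$ vertices of $S$ or no component remains. Put the rest on the right. Each side then holds at most $2|S|/3$ vertices of $S$.

We keep a set $W$ with $|W|\le q$, initially empty, and stop as soon as a set that we test halves $S$. In one iteration we test $W$, put $v=\mathrm{last}(W)$, test $W'=W\cup\{v\}$, and put $u=\mathrm{last}(W')$. Since $\beta(W')\subseteq\beta(W)\setminus\{v\}$, we have $u<v$. Also $\beta(W')\subseteq C(u)$. Next we test $W'\cup F$ for every leaf and every stored separator $F$ of the certificate for $u$. All tested sets have at most $2q+1$ elements.

Suppose that none of them halves $S$. For each such $F$, the set $\beta(W'\cup F)$ is connected, avoids $F$ and lies in $C(u)$. Let $\gamma(F)$ be the component of $M_u-F$ that contains it. Any two of the sets $\gamma(F)$ intersect, since each contains more than half of $S$.

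We claim that for every node $P$ of the certificate there is a leaf $F$ with $\gamma(F)\cap P=\emptyset$. If $P$ is a leaf, take $F=P$. Otherwise let $(L,X,R)$ be the separation at $P$, and assume by symmetry that $\gamma(X)\subseteq L$. By induction there is a leaf $F$ such that $\gamma(F)$ avoids $(P\cap L)\cup X$. The set $\gamma(F)$ is connected, avoids $X$ and meets $\gamma(X)$, so it lies in $\gamma(X)\subseteq L$. It therefore avoids $P$, which proves the claim.

At the root we obtain a leaf $F$ with $\gamma(F)\cap N(u)=\emptyset$, that is, $\gamma(F)\subseteq C(u)$. All edges at $C(u)$ belong to $M_u$, so $\gamma(F)$ is a component of $M-F$. Hence $\gamma(F)=\beta(F)$ and $\mathrm{last}(F)\le u<v$. By trying all leaves we find one with $\mathrm{last}(F)<v$, and we take it as the next $W$.

The vertex $\mathrm{last}(W)$ moves strictly earlier in each iteration, and it is always an ancestor of a member of $S$. There are thus at most $|S|d+1$ iterations. ∎

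## 6. Multiple Edge Updates

We now process a batch of changes. Edges may carry labels, which Section 7 uses to record arcs. A *change* inserts, deletes or relabels one edge.

We need one more parameter. Put $\tau=(w+2)w$, and consider a graph on $\nu\le n$ vertices of treewidth less than $\tau$. Compute the decomposition of Fact 2.4, place the vertices of a centroid bag last, and order the remaining vertices recursively within the subtrees left by its removal. Every ancestor of a vertex then lies in one of the $O(\log n)$ centroid bags on its branch of the recursion. In time $\nu(k\log n)^{O(1)}$ we thus obtain a *shallow ordering*, whose depth is at most some fixed $g=O(\tau^2\log n)$. We take $g\ge w$ and put
$$\Delta=(s+1)g,\qquad h=\lceil\log_2 n\rceil,\qquad d=1+(h+1)\Delta .$$
With this $d$, every local computation below takes time $(k\log n)^{O(1)}$.

**Definition 6.1:** A *witness* for a graph $M'$ consists of a vertex $x$ and a certified state, of width at most $w$ and depth at most $d$, whose graph contains every edge of $M'$ that is not incident to $x$. ∎

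A graph with a witness has treewidth at most $w+1$.

Algorithm (2) first repairs the ordering in a way that is shallow but too wide. It then restores the width by the top-down separation scheme of Robertson and Seymour (1995). Here $N(C)$ denotes the set of outside neighbors of $C$.

**Algorithm 2: Update of a complete state after a batch of changes**

```
Input: a complete state for M, changes leading to M', a witness for M'
1  T0 ← all ancestors of the ends of the changed edges
2  lift T0, latest vertex first, and apply the changes as edits
3  H ← graph on T0 joining two vertices if M' has a path between
       them with no interior vertex in T0
4  eliminate T0 in a shallow ordering of H
5  for rounds j = 1, 2, ..., while some vertex of T0 is eliminated:
6      for each component C = C(p) of M' − T that meets T0
           (components are taken at the start of the round):
7          (L,X,R) ← tight separation of M'_p of order at most s
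               that is 2/3-balanced for N(p)
8          lift B_C = (X ∩ C) ∪ {p}, with p last
9  eliminate all held vertices, in decreasing order of their round
```

**Theorem 6.2:** Suppose that the input state has width at most $w$ and depth at most $D\le d-\Delta$, and that the batch has $r$ changes. Algorithm (2) runs in time $(r+1)(k\log n)^{O(1)}$ and returns a complete state for $M'$ of width at most $w$ and depth at most $D+\Delta$.

**Proof:** Call the vertices of $T_0$ *dirty* and the others *clean*. There are at most $2rD$ dirty vertices. We follow the algorithm step by step.

*Line 2.* Each vertex lifted here has, at that moment, no ancestor but itself. By Lemma 4.3, no clean vertex $v$ has its $C(v)$, $N(v)$ or $M_v$ changed.

*Line 3.* Two dirty vertices are adjacent in $H$ exactly when they are adjacent in $M'$ or lie in $N(u)$ for a common clean $u$. Such a pair is a changed edge or an edge of the old triangulation. We therefore find $H$ by testing at most $w|T_0|+r$ pairs against the edge set and the lists.

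To bound the treewidth of $H$, contract each component of $M'-T_0$ to a single vertex. The resulting graph has a tree-decomposition with bags of size at most $w+2$. In every bag, replace each contracted vertex by its at most $w$ neighbors. The bags containing a dirty vertex still form a subtree, since each subtree added to its original one meets that original one. All edges of $H$ are covered, so $\mathrm{tw}(H)<\tau$.

*Line 4.* Clean vertices now precede dirty ones. For dirty $v$, the sets $C(v)\cap T_0$ and $N(v)$ therefore equal the corresponding sets for the shallow ordering of $H$. In particular $|N(v)|\le g$, because the members of $N(v)$ are ancestors of $v$. These sets can be computed beforehand by eliminating in $H$ alone. Every vertex has at most $g$ dirty ancestors, since all of them are ancestors of the earliest one. The state is now complete, with width at most $g$ and depth at most $D+g$.

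*Line 7.* Apply Theorem 5.6 to the witness with $S=N(p)$, and remove $x$ from the two sets returned. Call the results $S_L$ and $S_R$. Moving $x$ into the separator shows that $M'$, and hence $M'_p$, has a separation of order at most $2q+2=s$ with
$$L\cap S\subseteq S_L,\qquad R\cap S\subseteq S_R. \tag{1}$$
In the sketch for $p$, find a separation of least order that satisfies (1). This is a minimum $(S\setminus S_R,\,S\setminus S_L)$-cut computation. By both parts of Lemma 5.2, its extension has least order among the separations of $M'_p$ that satisfy (1). It is therefore tight, $2/3$-balanced for $S$, and of order at most $s$. Only its separator is needed in Line 8.

*Line 8.* By Lemma 4.5, lifting $X\cap C$ increases no $|N(v)|$. Lifting $p$ affects no other vertex, since $p$ is its own only ancestor. Thus every clean vertex that remains eliminated keeps $|N(v)|\le w$. In the middle of this line the width is at most $g+s\le d$.

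*The rounds.* We claim that each component $C$ processed in Line 6 has $|N(C)|\le3(s+1)$. In the first round $N(C)$ is empty. A component $C'$ of a later round is a component of $M'[C\setminus B_C]$ for some $C$ of the preceding round. It lies on one side of the separation chosen for $C$, say $L$. Then $N(C')\subseteq(N(C)\cap L)\cup X\cup\{p\}$, which has at most $2(s+1)+s+1$ elements. This proves the claim.

The last vertex $p$ of a processed component is dirty, and it is an ancestor of every vertex of that component. Each round therefore takes a dirty ancestor away from every dirty vertex that is still eliminated. It follows that there are at most $g$ rounds. At most $|T_0|$ components are processed in all, one for each vertex $p$.

*Line 9.* Suppose that $v\in B_C$ was lifted in round $j$. All vertices held at the start of that round are later than $v$ in the final order, so the final $C(v)$ lies in $C$. The vertices of $C\setminus B_C$ are earlier than $v$, since they were either lifted in a later round or not lifted in any round. Hence
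$$N(v)\subseteq N(C)\cup(B_C\setminus\{v\}),\qquad |N(v)|\le3(s+1)+s=w .$$
This also supplies the superset needed to eliminate $v$. Vertices not lifted in any round are clean, so the final width is at most $w$.

*Depth.* Fix a vertex $y$. Those of its final ancestors that were not lifted in any round were already its ancestors in the input state, so there are at most $D$ of them. An ancestor lifted in round $j$ belongs to $B_C$ for the one component $C$ of that round that contains $y$. There are at most $(s+1)g=\Delta$ such ancestors.

*Time.* All states in which records are maintained have width and depth at most $d$. The components of a round are found by following successors from each eliminated dirty vertex. Altogether we perform $O((s+g)|T_0|+r)$ local computations and compute one shallow ordering. ∎

## 7. Learning in Near-Linear Time

The width bound in Theorem 6.2 does not deteriorate, but the depth does. We now limit the number of batches behind any state, add a test for directed cycles, and prove the main theorem.

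### 7.1 Single Edge Updates

Our schedule is the logarithmic method with rebuilding in the background (Bentley and Saxe, 1980; Overmars and van Leeuwen, 1981). Jin and Sun (2021) use a similar passage from batches to single updates.

**Lemma 7.1:** *Let $M^0$ be edgeless, and let each $M^t$ arise from $M^{t-1}$ by one change and be supplied with a witness. After $O(n\log n)$ initialization time, step $t$ can produce a complete state for $M^t$, of width at most $w$ and depth at most $d$, in worst-case time $(k\log n)^{O(1)}$.*

**Proof:** Let $\Sigma_0$ be a complete state for $M^0$. It has depth one and is certified. We keep a log of the changes and a persistent copy of each edge set. For $0\le i\le h$ and each positive multiple $t$ of $2^i$, we compute a state $\Sigma(i,t)$ for $M^t$ by Algorithm (2), using the witness for $M^t$.

- For $i=h$, start from $\Sigma_0$ and insert all labeled edges of $M^t$. There are at most $(w+1)n\le(w+1)2^h$ of them.
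- For $i<h$, let $t'$ be the largest multiple of $2^{i+1}$ with $t'\le t-2^{i+1}$. Start from $\Sigma(i+1,t')$, or from $\Sigma_0$ if $t'\le0$, and apply the fewer than $2^{i+2}$ changes made since.

By downward induction on $i$, Theorem 6.2 applies and $\Sigma(i,t)$ has width at most $w$ and depth at most $1+(h-i+1)\Delta\le d$. Its computation takes time $2^i(k\log n)^{O(1)}$, and we spread this time evenly over steps $t,\dots,t+2^i-1$.

The starting state $\Sigma(i+1,t')$ is finished by step $t'+2^{i+1}-1<t$. By persistence, neither it nor the witness is disturbed by other computations. At most one computation is active for each $i$, so a step takes time $(h+1)(k\log n)^{O(1)}$. The state $\Sigma(0,t)$ is finished within step $t$. ∎

The witnesses can be taken from the earlier outputs of the procedure itself. This gives the result announced in the table of Section 1.

**Theorem 7.2:** A triangulation of width at most $w=O(k\sqrt{\log(k+1)})$ can be maintained for an initially edgeless graph, under edge deletions and attempted insertions, in worst-case time $(k\log n)^{O(1)}$ per operation. An insertion is refused only if the resulting graph would have treewidth greater than $k$.

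**Proof:** Between operations we keep a *reference*: a certified state, of width at most $w$ and depth at most $d$, for a supergraph of the current graph. Initially it is $\Sigma_0$.

For a deletion or a relabeling, the reference and an arbitrary vertex form a witness, and we keep the reference. For the insertion of $ab$, the reference and the vertex $a$ form a witness. If Lemma 7.1 returns a certified state, we accept the edge and make that state the reference. Otherwise the new graph has treewidth greater than $k$. We then delete the edge in a further step and keep the old reference. ∎

### 7.2 Detecting Directed Cycles

Let $M$ be a supergraph of the moralized graph of $\mathcal G$, with each arc recorded as a label on its edge. We test reachability with shortcuts along the ordering, as in contraction hierarchies (Dibbelt et al., 2016).

**Lemma 7.3:** *With one more locally computable record, a local computation in a complete state decides whether $\mathcal G$ has a directed path from $y$ to $z$.*

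**Proof:** Let $\mathrm{In}(v)$ be the set of $a\in N(v)$ from which there is a directed path to $v$ with interior in $C(v)$. Define $\mathrm{Out}(v)$ in the same way for paths leaving $v$. For each ordered pair $(a,b)$, keep a count of the vertices $u$ with $a\in\mathrm{In}(u)$ and $b\in\mathrm{Out}(u)$, storing only nonzero counts.

A vertex $a\in N(v)$ lies in $\mathrm{In}(v)$ if and only if $a\to v$ is an arc or the count of $(a,v)$ is positive. For necessity, let $u$ be the interior vertex of the path that is latest in the order. The interior lies in $C(u)$, and both ends lie in $N(u)$. For sufficiency, concatenate the two paths through $u$ and use $C(u)\subseteq C(v)$. The set $\mathrm{Out}(v)$ is computed symmetrically.

For a query, let $A$ be the set of ancestors of $y$ and of $z$. It contains $N(v)$ for each $v\in A$. Form a directed graph on $A$ with arcs from $\mathrm{In}(v)$ to $v$ and from $v$ to $\mathrm{Out}(v)$. Each of its arcs represents a path of $\mathcal G$.

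Conversely, consider consecutive vertices $a,b$ of $A$ on a directed path from $y$ to $z$. Every vertex between them is earlier than both. Otherwise the latest such vertex would be an ancestor of $a$ or of $b$, and would belong to $A$. The segment from $a$ to $b$ is thus represented by an arc stored at the earlier of the two. It remains to search a graph with at most $2d$ vertices. ∎

### 7.3 Proof of the Main Theorem

We can now return to the result of Section 3.

**Theorem 3.1** (restated in brief)**:** A move of size $r$ is processed in time $r(K\log n)^{O(1)}$, the width stays at most $K$, and an acyclic result is refused only if its treewidth exceeds $k=\Omega(K/\sqrt{\log K})$. Algorithm (1) runs in time $(n+m)(K\log n)^{O(1)}$ with $O(n+Km)$ score evaluations.

**Proof:** We have $w=64\sigma(k)+11$. Put $K_0=64\sigma(1)+11$, and let $k$ be the largest integer with $w\le K$. Then $k=\Omega(K/\sqrt{\log K})$.

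For (a), we maintain the moralized graph by Theorem 7.2, and store with each edge the number of families that contain it. A family is a clique and so has at most $w+1$ members. Adding or deleting an arc therefore causes at most $w+2$ changes, including its label.

Given a move, perform its deletions first. Then take each new arc $a\to b$ in turn. Test by Lemma 7.3 whether $b$ reaches $a$, insert the missing moral edges one at a time, and set the label. Refuse the move if a cycle is found or an insertion is refused.

All arcs present during the additions belong to the proposed network, and all edges present belong to its moralized graph. A refusal thus shows that the proposed network has a directed cycle or treewidth greater than $k$. If there is no refusal, the network is acyclic and the current state gives a triangulation of width at most $w\le K$.

After a refusal, undo the changes of the move in reverse order, as further steps of Lemma 7.1. Every graph met in this way has occurred before, so we already have a witness for it. Finally, restore the reference held before the move. In all, the move takes $O(rw)$ steps and at most $r$ reachability queries.

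For (b), Line 1 is a maximum branching computation, which takes time $O(m+n\log n)$ (Gabow et al., 1986). Its result has treewidth at most one and is accepted. Lines 2 to 5 propose at most $Kn$ arcs and make $O(Km)$ evaluations.

For Lines 6 and 7, keep the remaining candidates in a priority queue. Each is proposed at most once. Its gain changes only when its head acquires a parent, which happens at most $K$ times. The bounds on time and evaluations now follow from (a).

At termination, every unused candidate of positive gain has been refused in Line 7. The network has only grown since that refusal, so adding the candidate still gives a directed cycle or treewidth greater than $k$. The probability bound is the union bound of Section 2.2. ∎

## 8. Discussion and Future Work

We have shown that a treewidth bound can be enforced during structure search in time polynomial in $K$ and $\log n$ per arc. Compared with the theorem of Elidan and Gould (2008), the cost of an update falls from polynomial to polylogarithmic in $n$, arbitrary moves are allowed, and every refusal is justified by the true treewidth or by a cycle.

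The gap between $k$ and $K$ cannot be narrowed without progress on the static problem. Inserting the edges of a graph one at a time, for each value of $k$, turns Theorem 7.2 into an approximation algorithm for treewidth. Width $o(k\sqrt{\log k})$ in polynomial time would therefore improve on Feige et al. (2008), whose ratio remains the best known (see Bonnet, 2026). A constant ratio is hard under the small set expansion hypothesis (Wu et al., 2014).

The closest earlier work is that of Korhonen et al. (2023) and Korhonen (2025). For fixed $K$, the latter has a better dependence on $n$ than ours. It also supports general dynamic programming, and it permits exact refusals in amortized time $2^{O(K^3)}\log n$, as used by Dadush et al. (2026). Our gain lies in the dependence on $K$. Rebuilding only the upper part of a decomposition is central to Korhonen et al. (2023) and, for elimination forests, to Dvořák et al. (2014). Answering separator queries from a shallow decomposition goes back to Bodlaender et al. (2016), who use tables exponential in the width. We replace such tables by the cut-covering sets of Kratsch and Wahlström (2020). The short lists of Lemma 5.2 let us combine these sets without grouping components by their exponentially many possible neighborhoods. The certificates let us refuse moves without losing a second factor of $\sqrt{\log K}$.

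Among learning methods, the exact algorithm of Korhonen and Parviainen (2013) and the approximation algorithm of Karger and Srebro (2001) give guarantees on the score, at a cost exponential in $n$ and in $K$ respectively. Scanagatta et al. (2016) handle thousands of variables by growing a $K$-tree, but may exclude a parent set that would leave the true treewidth small. Like the theorem of Elidan and Gould, ours gives no approximation ratio for the score. It also permits any addition to be refused once the true treewidth exceeds $k$.

Our result is asymptotic. The constants and exponents are large, and we report no experiments. In addition, each triangulation is supplied as a persistent structure, and consecutive triangulations may differ in many edges. It would be useful to bound this difference, so that inference computations could be reused between moves. Two further questions are whether the method can be made deterministic while remaining polynomial in $K$, and whether its update time can be reduced to $K^{O(1)}\log n$.

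## References

F. Bach and M. I. Jordan. Thin junction trees. In *Advances in Neural Information Processing Systems 14*, 2002.

P. Bellenbaum and R. Diestel. Two short proofs concerning tree-decompositions. *Combinatorics, Probability and Computing*, 11, 2002.

J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1, 1980.

H. L. Bodlaender, P. G. Drange, M. S. Dregi, F. V. Fomin, D. Lokshtanov, and M. Pilipczuk. A $c^kn$ 5-approximation algorithm for treewidth. *SIAM Journal on Computing*, 45, 2016.

É. Bonnet. Constant-factor hardness of treewidth and related parameters. arXiv:2612.04558, 2026.

C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14, 1968.

D. Dadush, M. Pilipczuk, A. Reinald, M. Sokołowski, and M. Włodarczyk. Dynamic detours. arXiv:2605.03225, 2026.

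J. Dibbelt, B. Strasser, and D. Wagner. Customizable contraction hierarchies. *ACM Journal of Experimental Algorithmics*, 21, 2016.

J. R. Driscoll, N. Sarnak, D. D. Sleator, and R. E. Tarjan. Making data structures persistent. *Journal of Computer and System Sciences*, 38, 1989.

Z. Dvořák, M. Kupec, and V. Tůma. A dynamic data structure for MSO properties in graphs with bounded tree-depth. In *European Symposium on Algorithms*, 2014.

G. Elidan and S. Gould. Learning bounded treewidth Bayesian networks. *Journal of Machine Learning Research*, 9:2699–2731, 2008.

U. Feige, M. Hajiaghayi, and J. R. Lee. Improved approximation algorithms for minimum weight vertex separators. *SIAM Journal on Computing*, 38, 2008.

F. V. Fomin, D. Lokshtanov, M. Pilipczuk, S. Saurabh, and M. Wrochna. Fully polynomial-time parameterized computations for graphs and matrices of low treewidth. *ACM Transactions on Algorithms*, 14, 2018. arXiv:1511.01379.

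H. N. Gabow, Z. Galil, T. Spencer, and R. E. Tarjan. Efficient algorithms for finding minimum spanning trees in undirected and directed graphs. *Combinatorica*, 6, 1986.

G. Goranci, H. Räcke, T. Saranurak, and Z. Tan. The expander hierarchy and its applications to dynamic graph algorithms. In *Symposium on Discrete Algorithms*, 2021.

W. Jin and X. Sun. Fully dynamic s-t edge connectivity in subpolynomial time. In *Foundations of Computer Science*, 2021.

D. Karger and N. Srebro. Learning Markov networks: Maximum bounded tree-width graphs. In *Symposium on Discrete Algorithms*, 2001.

J. H. Korhonen and P. Parviainen. Exact learning of bounded tree-width Bayesian networks. In *Artificial Intelligence and Statistics*, 2013.

T. Korhonen. A single-exponential time 2-approximation algorithm for treewidth. In *Foundations of Computer Science*, 2021.

T. Korhonen. Dynamic treewidth in logarithmic time. arXiv:2504.02790, 2025.

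T. Korhonen, K. Majewski, W. Nadara, M. Pilipczuk, and M. Sokołowski. Dynamic treewidth. In *Foundations of Computer Science*, 2023. arXiv:2304.01744.

S. Kratsch and M. Wahlström. Representative sets and irrelevant vertices: New tools for kernelization. *Journal of the ACM*, 67, 2020. arXiv:1111.2195.

M. H. Overmars and J. van Leeuwen. Worst-case optimal insertion and deletion methods for decomposable searching problems. *Information Processing Letters*, 12, 1981.

N. Robertson and P. D. Seymour. Graph minors II: Algorithmic aspects of tree-width. *Journal of Algorithms*, 7, 1986.

N. Robertson and P. D. Seymour. Graph minors XIII: The disjoint paths problem. *Journal of Combinatorial Theory, Series B*, 63, 1995.

D. J. Rose, R. E. Tarjan, and G. S. Lueker. Algorithmic aspects of vertex elimination on graphs. *SIAM Journal on Computing*, 5, 1976.

M. Scanagatta, G. Corani, C. P. de Campos, and M. Zaffalon. Learning treewidth-bounded Bayesian networks with thousands of variables. In *Advances in Neural Information Processing Systems 29*, 2016.

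P. D. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory, Series B*, 58, 1993.

Y. Wu, P. Austrin, T. Pitassi, and D. Liu. Inapproximability of treewidth and related problems. *Journal of Artificial Intelligence Research*, 49, 2014.
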